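# Storage Capacity of Multiverse Classifiers on Gaussian Representations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multiverse network attaches $k$ mutually orthogonal classifiers to one representation. Littwin and Wolf showed that doing so at the top layer divides a norm-based Rademacher bound by $\sqrt k$. We determine how much of this gain is left when norms are unconstrained, for a single output and a fixed isotropic Gaussian representation of dimension $d$. One classifier stores about $2d$ random labels. We prove that $k$ orthogonal classifiers, each correct on every example, store $d\,(1+(c_*+o(1))\sqrt{\ln k/k})$ labels as $k\to\infty$ with $k\le d^{2/3}$, where $c_*\approx1.90$ is explicit. In this range, multiplicity reduces the capacity by a factor that saturates at two. The upper bound holds for all labelings at once if $c_*$ is replaced by $4$. We extend these results to lower rank, and show that at full rank the capacity is $d-k+o(d)$ whenever $k\to\infty$.**

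## I. Introduction

Multiverse networks [6] train $k$ pairwise orthogonal classifiers, or heads, on a shared representation. In [7], the richness of these networks was studied as a function of $k$. The first theorem of that work states that a multiverse top layer improves the usual Rademacher bound by a factor of $\sqrt k$. The same work emphasizes two empirical findings: further heads soon stop contributing, and the learned representation loses rank.

Read as a statement about sample size, a factor of $\sqrt k$ suggests that $k$ heads can fit $k$ times fewer random labels. However, the bound concerns the average of the heads, and the averages of $k$ orthogonal vectors in the unit ball fill exactly the ball of radius $1/\sqrt k$. The factor is therefore a change of scale, to which classification is insensitive. It leaves open whether orthogonality restricts the labelings that the heads can fit.

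The classical scale-free measure of richness is the storage capacity. By Cover's theorem [1], one linear classifier in dimension $d$ fits about $2d$ random labels. The kernel construction of [6], [7] allows $k$ orthogonal heads to fit $d-k+1$ labels. We know of no earlier result that narrows this range.

In this work, we consider a single output and a fixed isotropic Gaussian representation, and prove that the capacity is

$$m^*=d\left(1+(c_*+o(1))\sqrt{\frac{\ln k}{k}}\right),\qquad k\to\infty,\quad k\le d^{2/3}. \tag{1}$$

Here, with $\xi$ a standard normal variable,

$$c_*=\min_{z>0}\frac{\nu(z)}{z}\approx1.90,\qquad \nu(z)=\mathbb E(\xi+z)_+^2 . \tag{2}$$

The gain of [7] thus has no scale-free counterpart, and $\sqrt k$ survives only in the second-order term. Our main contribution is the lower bound in Eq. 1, which constructs exactly orthogonal heads up to the optimal constant. We also show that structured labels barely increase the capacity, whereas a kernel of dimension $k-1$ restores Cover's factor of two.

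Perceptron capacity has been studied by the replica method [2] and by Gaussian comparison [3], [11], [12], and we use the latter. The closest work on several orthogonal directions is by Montanari and Zhou [9], who ask which distributions arise as $k$-dimensional projections of a Gaussian cloud, for fixed $k$. Our question concerns projections supported on the positive orthant. For these, their Wasserstein radius bound does not improve on Cover's threshold, and their inner bounds for densities assume mean zero.

In the following sections, the model is defined, the two halves of Eq. 1 are proved, and the roles of low rank and of very large multiplicity are examined.

## II. Recapitulating multiverse classifiers

Let $r_i\in\mathbb R^d$ be the representation of example $i$, and let $y_i=\pm1$ be its label. As in the complexity analysis of [7], we use a single output. The multiverse loss of heads $w^1,\dots,w^k$, where $k\le d$, is then

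$$L=\frac1k\sum_{t=1}^k\sum_{i=1}^m\ln\big(1+e^{-y_iw^{t\top}r_i}\big)+\lambda\sum_{t<t'}|w^{t\top}w^{t'}|,\qquad\lambda>0. \tag{3}$$

Let $X$ be the $m\times d$ matrix with rows $y_ir_i^\top$. We call $X$ *$k$-separable* if some $W\in\mathbb R^{d\times k}$ satisfies $W^\top W=I$ and $XW>0$ entrywise. If only $XW\ge0$ is required, we call it *weakly $k$-separable*.

If $X$ is $k$-separable, scaling the heads gives $\inf L=0$. Conversely, if $L\to0$, the norms of the heads diverge and their inner products vanish. A limit of the normalized heads then shows weak $k$-separability. We prove upper bounds for the weak notion and lower bounds for the strict one, so both apply to the event $\inf L=0$, for every $\lambda>0$.

We take independent $r_i\sim\mathcal N(0,P)$, where $P$ is an orthogonal projection of rank $n$, and independent uniform labels. The *capacity* $m^*$ is the largest $m$ for which the first $m$ examples are $k$-separable. It will be governed by the *excess multiplicity*

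$$\kappa=k-(d-n). \tag{4}$$

| Symbol | |
|---|---|
| $d,\ n$ | Dimension and rank of the representation. |
| $k,\ \kappa$ | Multiplicity and excess multiplicity. |
| $m,\ m^*$ | Number of examples and capacity. |
| $\Vert A\Vert,\ \Vert A\Vert_F$ | Operator and Frobenius norms. |
| $A_+,\ A_-$ | Entrywise positive and negative parts. |
| $A^\dagger$ | Pseudoinverse. |
| $\bar v,\ D_v$ | Mean of the entries of $v$, and $\mathrm{diag}(v)$. |
| $\mathbf 1$ | All-ones vector. |
| $\phi,\ \Phi$ | Standard normal density and distribution function. |

TABLE I. Notation.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the stated range of $\kappa$. In particular, $\kappa$ may stay fixed. In Sections III and IV, $o(1)$ is a quantity that tends to zero as $\kappa\to\infty$, uniformly in $n$. Constants $C$ depend only on the fixed parameters $c$ and $\epsilon$.

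A *Gaussian* matrix or vector has independent standard normal entries. For $a\ge b$, the singular values of an $a\times b$ Gaussian matrix lie in

$$[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t] \tag{5}$$

with probability at least $1-2e^{-t^2/2}$ [13, Cor. 5.35].

The following is the kernel construction of [6], [7] in our notation.

**Lemma 1:** Appending $s$ zero columns to a $j$-separable matrix gives a $(j+s)$-separable matrix.

*Proof:* Let $e$ be a new coordinate vector. Replace one head $w$ by the two heads $(w\pm e)/\sqrt2$, and repeat for each new coordinate. ∎

## III. An upper bound on the capacity of multiverse classifiers

The normalized sum of $k$ orthonormal separators is a unit separator. Its mean margin is $\sqrt k$ times the average of theirs. The following lemma extends this observation to any rank.

**Lemma 2:** Let $\mu_-,\mu_+>0$. Suppose that $\mu_-\|Pw\|\le\|Xw\|_1/m\le\mu_+\|Pw\|$ whenever $Xw\ge0$. If $X$ is weakly $k$-separable, then $\kappa\le(\mu_+/\mu_-)^2$.

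*Proof:* Put $a_t=\|Pw^t\|$ and $\Sigma=\sum_ta_t^2$. Since the heads are orthonormal, $\Sigma\ge k-\mathrm{tr}(I-P)=\kappa$. The vector $w=\sum_ta_tw^t$ has norm $\sqrt\Sigma$. All the vectors $Xw^t$ are nonnegative, and so $\mu_-\Sigma\le\|Xw\|_1/m\le\mu_+\sqrt\Sigma$. ∎

In order to estimate $\mu_\pm$, we use the Gaussian min-max theorem [3], [12, Eqs. 16 and 21]. Let $X\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be independent and Gaussian. For $w,a$ ranging over compact sets and a continuous $\psi$, put

$$V_1=\min_w\max_a\ \big(a^\top Xw+\psi(w,a)\big),\qquad V_2=\min_w\max_a\ \big(\|w\|g^\top a+\|a\|h^\top w+\psi(w,a)\big).$$

Then $\Pr(V_1<t)\le2\Pr(V_2\le t)$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr(V_1>t)\le2\Pr(V_2\ge t)$. We record three standard consequences.

**Lemma 3:** For a nonempty compact convex set $\mathcal K\subset\mathbb R^m$ and $t>0$:

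(a) $\Pr(Xw\in\mathcal K\text{ for some unit }w)\le2\Pr(\mathrm{dist}(g,\mathcal K)\le\|h\|)$.

(b) $\Pr(\min_{\|w\|\le1}\mathrm{dist}(Xw,\mathcal K)>t)\le2\Pr(\mathrm{dist}(g,\mathcal K)\ge\|h\|+t)$.

(c) $\Pr(\min_{a\ge0,\|a\|=1}\|X^\top a\|<t)\le2\Pr(\|h\|-\|g_-\|\le t)$.

Part (a) also holds for unbounded closed convex sets.

*Proof:* Let $a$ range over the unit ball and take $\psi=-\max_{v\in\mathcal K}a^\top v$. The inner maximum in $V_1$ is $\mathrm{dist}(Xw,\mathcal K)$. If $w$ ranges over the unit sphere, then $V_2=(\mathrm{dist}(g,\mathcal K)-\|h\|)_+$, and letting $t\downarrow0$ gives (a). Unbounded sets follow by intersecting with growing balls. If $w$ ranges over the unit ball, $V_2$ can only decrease, which gives (b). For (c), apply the first comparison to $X^\top$ with $\psi=0$. ∎

The next lemma bounds the mean margins. For fixed $m/n$ it corresponds to the one-dimensional Wasserstein bound of [9]. We also need it when $m/n\to1$.

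**Lemma 4:** Let $X$ be an $m\times n$ Gaussian matrix with $m>n$. Put $\beta=1-n/m$ and $e_m=m^{-1/2}(\ln m)^{1/4}$. For deterministic $0<z\le1$ and $\tau>0$, w.h.p. every unit $w$ with $Xw\ge0$ satisfies

$$\frac{\beta-\nu(-\tau)-e_m}{2\tau}\le\frac{\|Xw\|_1}{m}\le\frac{\nu(z)-\beta+e_m}{2z}, \tag{6}$$

and every unit $w$ satisfies

$$\frac{\beta-2\nu(-\tau)-e_m}{2\tau}\le\frac{\|Xw\|_1}{m}\le2+e_m. \tag{7}$$

*Proof:* For $v_i\ge0$ and real $u$, completing the square gives

$$(v_i-g_i)^2\ge2uv_i+g_i^2-(g_i+u)_+^2, \tag{8}$$

with equality at $v_i=(g_i+u)_+$. Let $\mathcal K=\{v\ge0:\ 2u\bar v\ge\nu(u)-\beta+e_m\}$, which we may assume to be nonempty. Summing Eq. 8,

$$\mathrm{dist}(g,\mathcal K)^2-\|h\|^2\ge me_m+\Big[\|g\|^2-\|(g+u\mathbf 1)_+\|^2-\|h\|^2+m\nu(u)-m\beta\Big].$$

The bracket has mean zero and variance $O(m)$, uniformly for $u\le1$. By Chebyshev's inequality and Lemma 3(a), w.h.p. no unit $w$ has $Xw\in\mathcal K$. Taking $u=z$ and $u=-\tau$ proves Eq. 6.

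For arbitrary real $v_i$, applying Eq. 8 to $|v_i|$ and $|g_i|$ gives

$$(v_i-g_i)^2\ge-2\tau|v_i|+g_i^2-(|g_i|-\tau)_+^2 .$$

Since $\mathbb E(|\xi|-\tau)_+^2=2\nu(-\tau)$, the same argument with $\mathcal K=\{v:\ 2\tau\|v\|_1/m\le\beta-2\nu(-\tau)-e_m\}$ proves the left side of Eq. 7. The right side follows from $\|Xw\|_1\le\sqrt m\|X\|$ and Eq. 5. ∎

We have $\nu(z)=(1+z^2)\Phi(z)+z\phi(z)$. The minimizer $z_*$ in Eq. 2 satisfies $z_*\nu'(z_*)=\nu(z_*)$, that is, $z_*\phi(z_*)=(1-z_*^2)\Phi(z_*)$. In particular $z_*<1$. Numerically, $z_*\approx0.84$.

**Theorem 1:** For every $\epsilon>0$ there is $\kappa_0$ such that, for $\kappa_0\le\kappa\le n$, w.h.p.

$$m^*\le n\Big(1+(c_*+\epsilon)\sqrt{\ln\kappa/\kappa}\Big). \tag{9}$$

With $4$ in place of $c_*$, the bound holds w.h.p. for all labelings simultaneously, including labelings that depend on the data.

*Proof:* Put $c=c_*+\epsilon$ and $m=\lceil n(1+c\sqrt{\ln\kappa/\kappa})\rceil$, so that $\beta=(c+o(1))\sqrt{\ln\kappa/\kappa}$. Apply Lemma 4 on the range of $P$, with $z=z_*$ and $\tau=\sqrt{\ln\kappa}$. We have

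$$\nu(-\tau)\le\phi(\tau)\int_0^\infty u^2e^{-\tau u}du=\frac{2\phi(\tau)}{\tau^3}=o(\beta).$$

Also $e_m=o(\beta)$, since $m\ge\kappa$. Eq. 6 therefore allows

$$\mu_-=\frac{c-o(1)}{2\sqrt\kappa},\qquad\mu_+=\frac{c_*}2 .$$

For large $\kappa$ we get $(\mu_+/\mu_-)^2<\kappa$, and Lemma 2 excludes weak $k$-separability.

For the second claim, take $c=4+\epsilon$ and use Eq. 7, which gives the same expression for $\mu_-$ and $\mu_+=2+o(1)$. The event in Eq. 7 does not depend on the labels. ∎

For example, let $n=d$ and let the labels be given by a linear teacher. One head then fits any number of examples, while $k\to\infty$ orthogonal heads fit at most $(1+o(1))d$.

## IV. A matching construction

Equality in Lemma 2 requires every head to have the least possible mean margin, while their sum has the greatest. We start each head at one of the $k$ bottom right singular vectors of $X$. We then assign it a sparse nonnegative vector of margins, supported on the large coordinates of the corresponding left singular vector.

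This will produce heads that are only approximately orthogonal and approximately correct. The following deterministic lemma removes both errors at once. Its first step is an error bound of Hoffman's type [5].

**Lemma 5:** Let $X=[X_1,X_2]$, where $X_1$ has $k$ columns. Suppose that $\gamma>0$ and $\|X_2^\top a\|\ge\gamma\|a\|$ for all $a\ge0$. If some $F\in\mathbb R^{(d-k)\times k}$ satisfies

$$\|(X_1+X_2F)_-\|_F+\|X_1\|(\|F\|_F+1)<\gamma(1-\|F\|), \tag{10}$$

then $X$ is $k$-separable.

*Proof:* First, for every $b\in\mathbb R^m$ there is a $w$ with

$$X_2w\ge b,\qquad\|w\|\le\|b_+\|/\gamma. \tag{11}$$

Otherwise, some $a$ strictly separates $b$ from the closed convex set $\{X_2w-u:\ \|w\|\le\|b_+\|/\gamma,\ u\ge0\}$. Necessarily $a\ge0$, and then $a^\top b>\|b_+\|\|X_2^\top a\|/\gamma\ge\|b_+\|\|a\|$, which is impossible.

Let $\mathcal B=\{F':\|F'-F\|_F\le1-\|F\|\}$. On $\mathcal B$ we have $\|F'\|\le1$, so $Z(F')=(I-F'^\top F')^{1/2}$ is defined and continuous. Since $1-\sqrt{1-x^2}\le x$ on $[0,1]$,

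$$\|Z(F')-I\|_F\le\|F'\|_F\le\|F\|_F+1.$$

By Eq. 10, there is $\zeta>0$ such that, for all $F'\in\mathcal B$,

$$\big\|\big(\zeta\mathbf 1\mathbf 1^\top-X_1Z(F')-X_2F\big)_+\big\|_F\le\gamma(1-\|F\|).$$

Applying Eq. 11 to each column shows that the set

$$\mathcal T(F')=\{F''\in\mathcal B:\ X_1Z(F')+X_2F''\ge\zeta\mathbf 1\mathbf 1^\top\}$$

is nonempty. It is convex, and $\mathcal T$ has a closed graph. Kakutani's fixed point theorem gives an $F'\in\mathcal T(F')$. The matrix $W=\binom{Z(F')}{F'}$ satisfies $W^\top W=I$ and $XW>0$. ∎

In Lemmas 6–8, $n=d$ and $k$ is sufficiently large, with $k\le d^{2/3}$. Fix $0<c<c_*$, and fix $0<\epsilon<1/4$ so small that

$$q:=\frac{c}{(c_*-2\epsilon)\sqrt{1-2\epsilon}}<1-4\epsilon. \tag{12}$$

Set

$$m=\big\lceil d(1+c\sqrt{\ln k/k})\big\rceil,\qquad\delta=m/d-1=(c+o(1))\sqrt{\ln k/k}.$$

Notice that $\delta\sqrt d\ge cd^{1/6}$. We denote the singular values of $X$ by $s_1\le\dots\le s_d$.

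**Lemma 6:** There is a constant $M=M(\epsilon)$ such that w.h.p.:

(a) Both $s_1$ and $s_k$ equal $(1+o(1))\delta\sqrt d/2$.

(b) $\sum_js_j^{-2}\le2/\delta$.

(c) $\|X^\top a\|\ge0.28\sqrt m\|a\|$ for all $a\ge0$.

(d) There are $w$ and $v\in[0,M]^m$ with $\|w\|\le1$, $\bar v\ge c_*/2-\epsilon$ and $\|Xw-v\|\le\epsilon\sqrt m$.

*Proof:* (a) Eq. 5 with $t=\ln d$ gives the lower bound on $s_1$. For the upper bound on $s_k$ we use the bidiagonal model [10]. The singular values of $X$ are distributed as those of a $d\times d$ bidiagonal matrix $B$ with independent entries $B_{jj}\sim\chi_{m-j+1}$ and $B_{j,j+1}\sim\chi_{d-j}$. W.h.p. every entry is within $\ln d$ of the square root of its number of degrees of freedom.

Let $\ell=\lceil\sqrt k/(\ln k)^{1/4}\rceil$, so that $k\ell=o(d)$ and $1/\ell=o(\delta)$. For $j\le k\ell$ we have $B_{j,j+1}\le2\sqrt d$ and

$$|B_{jj}-B_{j,j+1}|\le\frac{m-d+1}{2\sqrt{d-k\ell}}+2\ln d=(1+o(1))\frac{\delta\sqrt d}2 .$$

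For $t=1,\dots,k$, take the vector with entries $\sin(\pi j/\ell)$ for $(t-1)\ell<j<t\ell$ and zero elsewhere. These vectors have disjoint supports, and so do their successive differences. Hence every $f$ in their span satisfies

$$\sum_j(f_j-f_{j+1})^2\le4\sin^2\Big(\frac{\pi}{2\ell}\Big)\|f\|^2\le\frac{\pi^2}{\ell^2}\|f\|^2 .$$

For $u_j=(-1)^jf_j$ we have

$$|(Bu)_j|=\big|(B_{jj}-B_{j,j+1})f_j+B_{j,j+1}(f_j-f_{j+1})\big| .$$

Thus $\|Bu\|\le(1+o(1))(\delta\sqrt d/2)\|u\|$ on a subspace of dimension $k$, as required.

(b) The sum equals $\mathrm{tr}(X^\top X)^{-1}$. The reciprocal of each diagonal entry of $(X^\top X)^{-1}$ has distribution $\chi^2_{m-d+1}$. Since $m-d\ge cd^{2/3}$, w.h.p. all $d$ reciprocals exceed $(m-d)/2$.

(c) This follows from Lemma 3(c), since $1-1/\sqrt2>0.28$ and $d/m=1-o(1)$.

(d) The equation for $z_*$ and the equality case of Eq. 8 give

$$\mathbb E(\xi+z_*)_+=\frac{\nu'(z_*)}2=\frac{c_*}2,\qquad\mathbb E\big((\xi+z_*)_+-\xi\big)^2=1-\nu(z_*)+z_*\nu'(z_*)=1 .$$

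Let $\mathcal K=\{v\in[0,M]^m:\bar v\ge c_*/2-\epsilon\}$. For a large constant $M$, the vector with entries $\min\{(g_i+z_*)_+,M\}$ w.h.p. lies in $\mathcal K$, at distance less than $(1+\epsilon/2)\sqrt m$ from $g$. Also $\|h\|\ge(1-\epsilon/2)\sqrt m$ w.h.p. Now apply Lemma 3(b). ∎

We next define the sparse margins. Let $\eta=k^{-1/2+\epsilon}$, choose $\tau$ with $\Pr(\xi>\tau)=\eta$, and put

$$\theta=\mathbb E[\xi\mid\xi>\tau]=(1+o(1))\sqrt{(1-2\epsilon)\ln k}.$$

For an $m\times k$ Gaussian matrix $G$, define

$$U_1=G(G^\top G)^{-1/2},\qquad N_{it}=\eta^{-1}\mathbb 1\{G_{it}>\tau\}-1 . \tag{13}$$

The target margins will be the columns of the nonnegative matrix $v\mathbf 1^\top+D_vN$. The vector $v$ of Lemma 6 depends on all of $X$, and so the next two lemmas are proved for all $v$ simultaneously.

**Lemma 7:** W.h.p. $\|N\|\le2\sqrt{m/\eta}$, and

$$\max_{v\in[0,M]^m}\big\|U_1^\top D_vN-\theta\bar v\sqrt m\,I\big\|_F=o(\sqrt{km}). \tag{14}$$

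*Proof:* We use [13, Thm. 5.44]. If $A$ has $m$ independent rows in $\mathbb R^p$, with common second moment matrix $\Sigma$ and norms at most $R$, then

$$\|A\|\le\sqrt{m\|\Sigma\|}+tR \tag{15}$$

with probability at least $1-pe^{-c_0t^2}$, where $c_0>0$ is absolute. We take $t=\ln d$. It suffices that the bound on all row norms holds w.h.p., because replacing long rows by zero only decreases $\Sigma$.

Write $G_i,N_i$ for the rows of $G,N$, viewed as column vectors. W.h.p. all $|G_{it}|\le\ln d$. Since $k\eta\ge1$, Chernoff's bound shows that w.h.p. each row has at most $k\eta\ln^2d$ entries above $\tau$. Hence

$$\|G_i\|\le\sqrt k\ln d,\qquad\|N_i\|\le\sqrt{2k/\eta}\,\ln d .$$

The entries of $N$ are independent and centered, with variance at most $1/\eta$. Eq. 15 gives the bound on $\|N\|$.

Now let $A$ have rows $A_i=G_iN_i^\top-\theta I\in\mathbb R^{k^2}$. They are centered, since $\mathbb EG_{it}N_{it}=\theta$. For a $k\times k$ matrix $Q$,

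$$\langle Q,A_i\rangle=\sum_tQ_{tt}(G_{it}N_{it}-\theta)+\sum_{s<t}(Q_{st}G_{is}N_{it}+Q_{ts}G_{it}N_{is}).$$

The summands are uncorrelated, because each has mean zero in each of its Gaussian variables separately. Moreover, $\mathbb EG_{it}^2N_{it}^2\le(1+\tau\theta)/\eta+1$, and $\mathbb EG_{is}^2N_{it}^2\le1/\eta$ for $s\ne t$. Thus $\|\Sigma\|\le C\ln k/\eta$, and Eq. 15 gives

$$\|A\|\le C\sqrt{m\ln k/\eta}+Ck\eta^{-1/2}\ln^3d=o(\sqrt{km}).$$

The last step uses $k/\eta\le d^{1-2\epsilon/3}$. Consequently, for all $v\in[0,M]^m$,

$$\big\|m^{-1/2}G^\top D_vN-\theta\bar v\sqrt m\,I\big\|_F=m^{-1/2}\Big\|\sum_iv_iA_i\Big\|_F\le M\|A\|=o(\sqrt{km}).$$

Finally, Eq. 5 gives $\|(G^\top G/m)^{-1/2}-I\|\le Cd^{-1/6}$ w.h.p. Replacing $m^{-1/2}G$ by $U_1$ therefore adds an error of at most $Cd^{-1/6}\theta\sqrt{km}=o(\sqrt{km})$. ∎

Lemma 7 handles the part of $D_vN$ along the bottom singular vectors. The remaining part can be reproduced approximately by weights of small operator norm. The proof uses the classical comparison of Haar and Gaussian matrices through the polar decomposition [8].

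**Lemma 8:** Let $S_2$ be a fixed $(m-k)\times(d-k)$ matrix of full column rank, with $\|S_2^\dagger\|\le4/(\delta\sqrt d)$ and $\|S_2^\dagger\|_F^2\le2/\delta$. Let $v\mapsto Y_v\in\mathbb R^{(m-k)\times k}$ be a fixed linear map with $\|Y_v\|\le b$ on $[0,M]^m$. Let $O$ be a Haar orthogonal matrix of order $m-k$. With probability at least $1-m^{-1/2}$, for every $v\in[0,M]^m$ there is a matrix $E$ with

$$\|E\|+\frac{\|OY_v-S_2E\|_F}{\sqrt m}\le\frac{Cb\,(k\ln k)^{1/4}}{\sqrt m}. \tag{16}$$

*Proof:* Define a norm and a seminorm by

$$\|Y\|_\circ=\min_E\Big(\|E\|+\frac{\|Y-S_2E\|_F}{\sqrt m}\Big),\qquad H(\Gamma)=\max_{v\in[0,M]^m}\|\Gamma Y_v\|_\circ .$$

By convexity, the maximum is attained at one of the $2^m$ vertices of the cube.

Let $\Gamma$ be Gaussian of order $p=m-k$. For fixed matrices $A,Y$, the Chevet–Gordon inequality [4, Prop. 10.1] states that $\mathbb E\|A\Gamma Y\|\le\|A\|_F\|Y\|+\|A\|\|Y\|_F$. Choose $E=S_2^\dagger\Gamma Y_v$. The projection $I-S_2S_2^\dagger$ has rank $m-d$, and $\|Y_v\|_F\le b\sqrt k$. Using $d\ge k^{3/2}$, we get

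$$\mathbb E\|\Gamma Y_v\|_\circ\le b\Big(\sqrt{2/\delta}+\frac{4\sqrt k}{\delta\sqrt d}+\sqrt{\delta k}\Big)\le Cb(k\ln k)^{1/4}.$$

Each function $\Gamma\mapsto\|\Gamma Y_v\|_\circ$ is $(b/\sqrt m)$-Lipschitz in the Frobenius norm, and so is $H$. By Gaussian concentration, maximizing over the vertices adds at most $b\sqrt{2\ln2}$ to the expectation. Together with the Gaussian Poincaré inequality, this gives

$$H_0:=\mathbb EH(\Gamma)\le Cb(k\ln k)^{1/4},\qquad\mathbb E(H(\Gamma)-H_0)_+\le b/\sqrt m .$$

Write $\Gamma=O|\Gamma|$, where $O$ is Haar and independent of $|\Gamma|=(\Gamma^\top\Gamma)^{1/2}$. By invariance, $\mathbb E|\Gamma|=\omega I$ for a scalar $\omega$. A uniformly chosen singular value of $\Gamma$ has second moment $p$ and fourth moment $p(2p+1)$, so Hölder's inequality gives $\omega\ge\sqrt{p/3}$.

Since $\mathbb E[\Gamma\mid O]=\omega O$, Jensen's inequality gives $\mathbb E(\omega H(O)-H_0)_+\le b/\sqrt m$. By Markov's inequality, $H(O)\le(H_0+b)/\omega$ with probability at least $1-m^{-1/2}$. ∎

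We can now match Theorem 1.

**Theorem 2:** For every $0<c<c_*$ there is $\kappa_0$ such that, for $\kappa_0\le\kappa\le n^{2/3}$, w.h.p.

$$m^*\ge n\Big(1+c\sqrt{\ln\kappa/\kappa}\Big). \tag{17}$$

*Proof:* By Lemma 1 it suffices to treat $n=d$ and $\kappa=k$. We use the parameters fixed before Lemma 6.

Separability and the conclusions of Lemma 6 are invariant under rotations of $\mathbb R^d$. By the singular value decomposition and the rotation invariance of $X$, we may therefore take

$$X=[X_1,X_2]=[U_1S_1,\ U_2S_2].$$

Here $S_1=\mathrm{diag}(s_1,\dots,s_k)$, the $(m-k)\times(d-k)$ diagonal matrix $S_2$ holds the other singular values, and $[U_1,U_2]$ is Haar orthogonal and independent of $S_1,S_2$. We generate $U_1$ by Eq. 13 and set $U_2=U_0O^\top$. The columns of $U_0$ are an orthonormal basis of the complement of $U_1$, determined by $G$, and $O$ is an independent Haar matrix.

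Condition on $G$ and the singular values, assuming Lemma 6(a),(b) and Lemma 7 hold. Apply Lemma 8 with $Y_v=U_0^\top D_vN$ and $b=2M\sqrt{m/\eta}$. The right side of Eq. 16 is at most

$$Ck^{1/2-\epsilon/2}(\ln k)^{1/4}=o(1/\delta).$$

Thus, w.h.p., the conclusions of Lemmas 6, 7 and 8 hold together. Take $v$ and $w=(w_1,w_2)$ from Lemma 6(d), with $w_1\in\mathbb R^k$. Since $OY_v=U_2^\top D_vN$, there is a matrix $E$ with

$$\|E\|=o(1/\delta),\qquad\|S_2E-U_2^\top D_vN\|_F=o(\sqrt{km}).$$

Also $\|X_2w_2-v\|\le\epsilon\sqrt m+s_k=(\epsilon+o(1))\sqrt m$.

Put $\Lambda=\theta\bar v\sqrt m\,S_1^{-1}$. Using $U_1U_1^\top+U_2U_2^\top=I$, we obtain

$$\begin{aligned}&X_1\Lambda+X_2(w_2\mathbf 1^\top+E)-(v\mathbf 1^\top+D_vN)\\&\quad=U_1(\theta\bar v\sqrt m\,I-U_1^\top D_vN)+U_2(S_2E-U_2^\top D_vN)+(X_2w_2-v)\mathbf 1^\top .\end{aligned} \tag{18}$$

The right side has Frobenius norm at most $(\epsilon+o(1))\sqrt{km}$. The matrix $\Lambda$ is diagonal, and by Lemma 6(a) and Eq. 12,

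$$\Lambda_{tt}=(1+o(1))\frac{2\bar v\theta}{\delta}\ge(1-o(1))\frac{\sqrt k}{q}.$$

Define $F=(w_2\mathbf 1^\top+E)\Lambda^{-1}$. Then

$$\|F\|\le(\sqrt k+\|E\|)\|\Lambda^{-1}\|\le q+o(1),\qquad\|F\|_F\le\sqrt k(1+\|E\|)\|\Lambda^{-1}\|=o(1/\delta).$$

Since $(v\mathbf 1^\top+D_vN)\Lambda^{-1}\ge0$, multiplying Eq. 18 on the right by $\Lambda^{-1}$ gives

$$\|(X_1+X_2F)_-\|_F\le(\epsilon+o(1))\sqrt m .$$

Finally, $\|X_1\|=s_k\le\delta\sqrt m$. Hence $\|X_1\|(\|F\|_F+1)=o(\sqrt m)$, and by Lemma 6(c) we may take $\gamma=\sqrt m/4$ in Lemma 5. The left side of Eq. 10 is at most $(\epsilon+o(1))\sqrt m$, and its right side is at least $(1-q-o(1))\sqrt m/4$. By Eq. 12 the inequality holds for large $k$, and $X$ is $k$-separable. ∎

Theorems 1 and 2 prove Eq. 1. They also prove its extension to lower rank, in which $(d,k)$ is replaced by $(n,\kappa)$.

## V. The effect of rank on the capacity

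In [7], the size of the drop in rank is attributed to regularization of the weight norms. In our model a drop is favored even without such regularization, and Cover's capacity is recovered exactly when the kernel reaches dimension $k-1$.

**Theorem 3:** If $\kappa\le1$, then $m^*/n\to2$ in probability as $n\to\infty$. If $\kappa\ge2$, then w.h.p. $m^*\le1.97n$.

*Proof:* If $\kappa\le1$, Lemma 1 shows that $k$-separability is equivalent to ordinary separability. By [1], the latter has probability $2^{1-m}\sum_{j<n}\binom{m-1}{j}$, which gives the first claim.

For the second, take $m=\lceil1.97n\rceil$ and $z=\tau=0.1$ in Lemma 4. We have $\beta>0.4923$, $\nu(0.1)<0.5850$ and $\nu(-0.1)<0.4251$. For large $n$, Eq. 6 allows

$$\frac{\mu_+}{\mu_-}\le\frac{0.0927+e_m}{0.0672-e_m}<\sqrt2 ,$$

and Lemma 2 applies. ∎

In particular, let $2\le k\le d/100$ and $d\to\infty$. Rank $d-k+1$ then stores at least $(1.98-o(1))d$ labels, and every higher rank stores at most $1.97d$. If $k\to\infty$ and $k=o(d)$, discarding $k-1$ of the $d$ features asymptotically doubles the capacity.

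## VI. Large multiplicities

When $k$ is proportional to $d$, Theorem 1 leaves a gap between $d-k$ and $d$. We now show that the kernel construction is optimal to first order.

**Theorem 4:** Let $n=d$. For every $0<\epsilon<1/2$ there is $k_0$ such that, for $k_0\le k\le d$, w.h.p.

$$d-k+1\le m^*\le d-k+3\epsilon d. \tag{19}$$

*Proof:* The first $d-k+1$ examples are almost surely linearly independent. They are therefore separable within their span, and Lemma 1 gives the lower bound. For $k\le2\epsilon d$, the upper bound follows from Theorem 1.

For $k>2\epsilon d$, put $p=\lfloor\epsilon d\rfloor$ and $m=d-k+p\le(1-\epsilon)d$. Let $\mathcal E$ be the event that all $m$ singular values of $X$ lie in $[\epsilon\sqrt d/4,3\sqrt d]$. By Eq. 5 it holds w.h.p.

Suppose that $\mathcal E$ holds and $V=XW\ge0$ with $W^\top W=I$. The entries of $V$ sum to at most $\sqrt{mk}\|V\|\le3d^{3/2}$. Round them down to obtain an integer matrix $T$. Since $0\le T\le V$ and the entries of $V-T$ are less than one,

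$$\|T\|\le\|V\|\le3\sqrt d,\qquad\|V-T\|_F^2\le3d^{3/2},\qquad\|VV^\top-TT^\top\|_F\le11d^{5/4}.$$

There are at most $(d^2+1)^{3d^{3/2}}$ possible matrices $T$.

The matrix $XX^\top-VV^\top=X(I-WW^\top)X^\top$ has rank at most $m-p$, so it annihilates an orthogonal projection of rank $p$. The rank $p$ projections on $\mathbb R^m$ have a $d^{-1/4}$-net in operator norm of size at most $(Cd^{1/4})^{p(m-p)}$ [14]. Since $\|XX^\top-TT^\top\|_F\le18d^{3/2}$, some $\Pi$ in this net satisfies

$$\|(XX^\top-TT^\top)\Pi\|_F\le29d^{5/4}. \tag{20}$$

Fix $T$ and $\Pi$, and rotate $\mathbb R^m$ so that $\Pi$ projects on the first $p$ coordinates. The rows $x_i$ of the rotated $X$ are still independent and Gaussian. Eq. 20 confines the

$$J=p(m-p)+p(p-1)/2$$

numbers $x_i^\top x_j$, with $j\le p$ and $i>j$, to a fixed ball in $\mathbb R^J$. Its volume is at most $(Cd^{5/4}/\sqrt J)^J\le(Cd^{1/4})^J$.

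Reveal the rows in order. Given the earlier rows, the numbers contributed by row $i$ are jointly normal, and their covariance is a Gram matrix of earlier rows. Unless $\mathcal E$ is already ruled out, its eigenvalues are at least $\epsilon^2d/16$. The conditional density is then bounded by a factor of $C/\sqrt d$ per number. Integrating successively, the probability that $\mathcal E$ and Eq. 20 both hold is at most $(Cd^{-1/4})^J$.

A union bound over $T$ and $\Pi$ gives $C^{d^2}d^{-p(p-1)/8}$, which tends to zero. ∎

## VII. Discussion and future work

For one output on a fixed full-rank Gaussian representation, multiplicity $k=o(d)$ removes at most half of the capacity, to first order. Eq. 1 gives the exact rate at which this limit is approached for $k\le d^{2/3}$. This is a precise form of the diminishing contribution of multiplicity reported in [7].

Several questions remain. We have not determined the capacity for a fixed multiplicity such as $k=2$, nor the second-order term for $k\gg d^{2/3}$. The construction ends with a fixed point theorem, and we do not know whether gradient descent on Eq. 3 reaches the threshold. Finally, our model accounts for a kernel of dimension $k-1$, whereas the kernels observed in [7] are larger. Explaining them by a capacity argument would require going beyond this model, for example to many classes or a learned representation.
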